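# A short, self-contained proof of the linear-size formulation for connected planar graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Validi, Buchanan, and Hicks gave an extended formulation of size $O(n)$ for partitioning an $n$-vertex connected simple planar graph into $k$ rooted trees, and showed that it projects to an integral polytope. Their proof rests on Edmonds' branching polytope theorem, its cardinality-constrained refinement, and Williams' theorem on planar spanning trees. We prove their theorem in full without assuming any of these results. One induction, which splits a fractional point along a tight set, and one count with Euler's formula are enough.

## 1 Introduction

A political districting plan divides a map into $k$ contiguous pieces. In graph terms, the vertices of a planar graph $G=(V,E)$ must be split into $k$ parts that each induce a connected subgraph. One way to certify such a partition is to give each part a root and a tree directed away from that root.

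Zhang, Validi, Buchanan, and Hicks [11] showed that these certificates have an ideal linear programming description. If $G$ is connected, simple, and planar, then their convex hull is the projection of a system with $O(|V|)$ variables, constraints, and nonzeros. The published proof is brief because it delegates the hard steps. It takes the branching polytope from Edmonds [2], the cardinality constraint from Schrijver [8, Corollary 52.6b], and the spanning tree formulation from Williams [10]. A further lemma then accounts for the root variables.

We give a proof that includes all of the work. Beyond elementary properties of trees and plane drawings, it needs only Euler's formula and the fact that a bounded polyhedron is the convex hull of its extreme points.

The idea is to treat the root variables as arcs from one extra vertex, so that the cardinality constraint becomes a degree constraint at that vertex. If a nontrivial vertex set receives exactly one unit of weight, we solve the problem inside and outside the set and join the two solutions along a common arc. If there is no such set, what remains is a transportation problem. The number of roots is carried through this induction and needs no separate argument. Planarity supplies the required inequalities through a direct count.

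## 2 Background and Literature Review

Throughout, $G=(V,E)$ is a connected simple planar graph with $n$ vertices and $m$ edges. The digraph $D=(V,A)$ has arcs $(i,j)$ and $(j,i)$ for every edge $\{i,j\}$. For a vertex set $S$, we write $E(S)$ and $A(S)$ for the edges and arcs inside $S$, and $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving it. For a vector $x$ and an index set $F$, let $x(F)=\sum_{a\in F}x_a$.

An *out-tree* is a tree directed away from one vertex, its *root*. A *$k$-out-forest* of $D$ consists of $k$ vertex-disjoint out-trees that together cover $V$. Its vector is the pair $(s,x)\in\{0,1\}^V\times\{0,1\}^A$ marking its roots and its arcs.

We use Euler's formula in the following form: a plane graph with $n'\ge1$ vertices and $m'$ edges has at least $m'-n'+2$ faces, with equality if it is connected.

Williams' formulation [10] is as follows. Fix a drawing of $G$, a face $o$, and a vertex $r$ on the boundary of $o$. The requirement that $r$ lie on $o$ is the correction found in [6, 9]. Call the vertices and faces of $G$ its *cells*. There is a variable $z_{ec}$ for each edge $e$ and each cell $c$ incident to it, namely its two ends and the one or two faces that it borders. The set $\mathscr P_{\text{Williams}}(G)$ consists of the vectors $y$ for which some $z\ge0$ satisfies

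$$
\begin{aligned}
\textstyle\sum_{c} z_{ec}&=1 &&\forall e\in E &&\text{(1a)}\\
\textstyle\sum_{e} z_{ec}&=1 &&\forall \text{ cells } c\notin\{r,o\} &&\text{(1b)}\\
\textstyle\sum_{e} z_{ec}&=0 &&\forall c\in\{r,o\} &&\text{(1c)}\\
y_e&=z_{ei}+z_{ej} &&\forall e=\{i,j\}\in E. &&\text{(1d)}
\end{aligned}
$$

In the usual presentation, $z_{ec}$ is the primal or dual arc of $e$ that points into $c$. Assigning edges to cells in this way is also the basis of Temperley's correspondence between trees and matchings, see [5]. The standard analysis of (1) shows that the system is totally unimodular and then identifies its integer points. We will need only the two weaker facts in Lemma 1.

Edmonds [2] established the branching polytope by a weighted shrinking algorithm together with an optimal dual solution. It can also be obtained from the matroid intersection polytope theorem [3]; see [4] for an account of both approaches and [8, Ch. 52] for the cardinality constraint. Thus the statement of Proposition 1 below is known, and our contribution is the proof.

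The device of splitting along a tight cut and gluing two convex combinations is borrowed from the short proofs of the perfect matching polytope theorem by Schrijver [7] and Aráoz et al. [1]. We have not seen it applied to branchings with a cardinality constraint. Adding an artificial root is standard, as is the duality between primal and dual spanning trees used in Lemma 1(a).

## 3 Extended Formulation for Connected Partitioning

We begin with an exponentially large system that does not involve planarity. Let $H$ be a loopless directed multigraph on $U\cup\{\rho\}$, where $U\neq\varnothing$ and no arc enters $\rho$. For an integer $k$, let $P(H,k)$ be the set of arc weights $w\ge0$ satisfying

$$
\begin{aligned}
w(\delta^-(i))&=1 &&\forall i\in U &&\text{(2a)}\\
w(\delta^+(\rho))&=k && &&\text{(2b)}\\
w(\delta^-(S))&\ge1 &&\forall S\subseteq U,\ S\ne\varnothing. &&\text{(2c)}
\end{aligned}
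$$

**Proposition 1** *The polytope $P(H,k)$ is the convex hull of the spanning out-trees of $H$ that have exactly $k$ arcs leaving $\rho$.*

*Proof* These out-trees satisfy (2). For the converse, we use induction on $|U|$, for all $H$ and $k$ at once. Since $P(H,k)$ is bounded, it suffices to express each extreme point $w$ as the mean of a random out-tree of the stated kind. Call $S\subseteq U$ *tight* if $2\le|S|<|U|$ and $w(\delta^-(S))=1$.

*Case 1: no set is tight.* This includes the base cases $|U|\le2$. Form a bipartite multigraph with $U$ on one side and two nodes $\alpha,\beta$ on the other. Each arc of $H$ becomes an edge joining its head to $\alpha$ if the arc leaves $\rho$, and to $\beta$ otherwise. The total weight at every node is an integer, namely $1$, $k$, or $|U|-k$. Hence no node meets exactly one fractional edge.

If fractional edges exist, they therefore contain a cycle, which has even length (possibly two). Alternately adding and subtracting a small $\varepsilon$ around it preserves (2a), (2b), and nonnegativity. It also preserves (2c), whose left side is unchanged when $|S|=1$ or $S=U$ and exceeds $1$ otherwise. Both signs of $\varepsilon$ are allowed, contradicting that $w$ is extreme.

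So $w$ is integral and selects one arc into each vertex of $U$. The selected arcs contain no directed cycle, as its vertex set would violate (2c). They thus form a spanning out-tree, with $k$ arcs leaving $\rho$.

*Case 2: some set $S$ is tight.* Obtain $H_1$ from $H$ by shrinking $S$ to one vertex, and $H_2$ by shrinking everything outside $S$ into $\rho$. Discard loops and arcs entering $\rho$. Then $H_1$ keeps the arcs that are not inside $S$, and $H_2$ keeps the arcs with head in $S$. Together they contain every arc, and they share exactly $\delta^-(S)$.

A set of non-root vertices in $H_1$ or $H_2$ is entered by the same arcs as the corresponding set in $H$. Since $w(\delta^-(S))=1$, the restrictions of $w$ lie in $P(H_1,k)$ and $P(H_2,1)$. Both digraphs have fewer vertices than $H$. By induction, the restrictions are the means of random spanning out-trees $T_1$ and $T_2$, with $k$ arcs and one arc leaving $\rho$, respectively.

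Each of $T_1$ and $T_2$ contains exactly one arc of $\delta^-(S)$, and in both this arc is $a$ with probability $w_a$. We may therefore draw $T_1$ first, and then draw $T_2$ conditioned on using the same arc, without changing the distribution of $T_2$.

The union $T=T_1\cup T_2$ now agrees with $T_1$ on the arcs of $H_1$ and with $T_2$ on the arcs of $H_2$. So it has mean $w$, has $k$ arcs leaving $\rho$, and has one arc entering each vertex of $U$. Every vertex is reachable from $\rho$ in $T$: a path of $T_1$ can enter $S$ only by the common arc, and from the head of that arc $T_2$ reaches all of $S$. Thus $T$ is a spanning out-tree. □

Next we show how system (1) provides the exponentially many inequalities that we need.

**Lemma 1**

*(a) The characteristic vector of every spanning tree of $G$ belongs to $\mathscr P_{\text{Williams}}(G)$.*

*(b) Every $y\in\mathscr P_{\text{Williams}}(G)$ satisfies $y(E(S))\le|S|-1$ for all nonempty $S\subseteq V$.*

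*Proof* (a) A spanning tree does not separate the plane, so the duals of the other $m-n+1$ edges connect all $m-n+2$ faces. They therefore form a spanning tree of the dual graph. Direct the primal tree away from $r$ and the dual tree away from $o$. Set $z_{ec}=1$ when $e$ or its dual points into $c$, and $z_{ec}=0$ otherwise. This satisfies (1).

(b) Let $R$ be the face of the plane subgraph $G[S]$ that contains $o$. Delete from $G$ all vertices and edges lying in the open region $R$. This leaves a subgraph $K\supseteq G[S]$ whose faces are $R$ and the faces of $G$ outside $R$. Let $C$ consist of the vertices of $K$ not in $S$ and the faces of $K$ other than $R$. Euler's formula for $K$ gives

$$|C|\ \ge\ \big(|V(K)|-|S|\big)+\big(|E(K)|-|V(K)|+1\big)\ =\ |E(K)|-|S|+1 .$$

Each cell of $C$ lies in a face of $G[S]$ other than $R$, so it avoids the closure of $R$. Hence it is neither $o$ nor $r$, and all edges incident to it belong to $K$. By (1b), it receives one unit of $z$ from those edges. By (1a), the edges of $K$ supply $|E(K)|$ units in all. By (1d), at least $y(E(S))$ of these units go to vertices of $S$, which are not in $C$. Therefore

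$$|C|\ \le\ |E(K)|-y(E(S)).$$

The two bounds on $|C|$ give the claim. □

The formulation of Zhang et al., which is system (4) in [11], reads:

$$
\begin{aligned}
&y\in\mathscr P_{\text{Williams}}(G) && &&\text{(3a)}\\
&x_{ij}+x_{ji}\le y_e &&\forall e=\{i,j\}\in E &&\text{(3b)}\\
&x(\delta^-(i))+s_i=1 &&\forall i\in V &&\text{(3c)}\\
&x(A)=n-k && &&\text{(3d)}\\
&s\ge0,\quad x\ge0. && &&\text{(3e)}
\end{aligned}
$$

**Theorem 1** (Zhang et al. [11, Theorem 1]) *Let $G$ be a connected simple planar graph on $n$ vertices, and let $k\in\{1,\dots,n\}$. System (3), with (3a) written out as (1), has $O(n)$ variables, constraints, and nonzeros. Its projection onto the $(s,x)$ variables is the convex hull of the vectors of the $k$-out-forests of $D$. In particular, the projection is integral, and its integer points are exactly these vectors.*

*Proof* We have $m\le3n$, and $G$ has at most $m+1$ faces. So there are $O(n)$ variables and constraints. Each variable occurs in at most four constraints, which gives $O(n)$ nonzeros.

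Given a $k$-out-forest with vector $(s,x)$, extend its underlying forest to a spanning tree of $G$, and let $y$ be the characteristic vector of that tree. By Lemma 1(a), $(s,x,y)$ satisfies (3). The projection is convex, so it contains the convex hull in question.

Conversely, let $(s,x,y)$ satisfy (3). Obtain $H$ from $D$ by adding a vertex $\rho$ and an arc $(\rho,i)$ for each $i\in V$. Let $w$ equal $x$ on $A$ and $s_i$ on $(\rho,i)$. Then (3c) is (2a), and (2b) holds because $s(V)=n-x(A)=k$. For nonempty $S\subseteq V$, summing (3c) over $S$ and then applying (3b) and Lemma 1(b) gives

$$w(\delta_H^-(S))\ =\ |S|-x(A(S))\ \ge\ |S|-y(E(S))\ \ge\ 1 .$$

Thus $w\in P(H,k)$. By Proposition 1, it is a convex combination of spanning out-trees of $H$ with $k$ arcs leaving $\rho$. Deleting $\rho$ turns each of them into a $k$-out-forest whose roots are the heads of the deleted arcs. So $(s,x)$ is a convex combination of vectors of $k$-out-forests.

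The last assertion follows because a convex hull of binary vectors contains no other integer point. □

## 4 Conclusion and Future Work

Proposition 1 takes the place of three steps in the original proof: the branching polytope theorem, the cardinality refinement, and the lemma on slack variables. Lemma 1 takes the place of Williams' theorem. The resulting argument uses no linear programming duality, matroid theory, uncrossing, or total unimodularity.

Planarity enters only through Lemma 1 and the size count. For any connected graph, the projection statement therefore remains true when (3a) is replaced by a linear system with properties (a) and (b) of that lemma. As in [11], the integrality statement concerns connected partitioning alone. How best to add population balance constraints is a separate question that we have not addressed.
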